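# How many scientists does a bridge need? Sharp Discovery Laws for Expanding-Frontier Search

Claude

*Autonomous unpublished manuscript*

## Abstract

When experiments expose new hypotheses, a fixed budget can fund one long search or many short ones. Anonymous (2026) studies this choice in a Gaussian search model called the $K$-bridge world. That work bounds the discovery probability from above, but proves a crossover from pooled to distributed search only for surrogate processes. We analyse the Gaussian model itself, with $n$ variables, uniform or entropy-softmax selection, and at least $m\ge2$ tests per resolution. For arbitrary bounded effects and priors, we sharpen the earlier fragmentation bound by a factor of order $n^{K-2}$ at short budgets and prove a matching lower bound. We also show that pooled search needs $\Omega(n^K)$ tests, whereas isolated states need only $O(n^{K-1/m})$. For homogeneous worlds, we determine the cumulative discovery hazard up to constant factors at every budget. It follows that the optimal number of states for a budget $B$ is of order $\max\{1,B/n^{1-1/m}\}$, and that success is not unimodal in the number of states. The advantage of splitting requires no diversity of priors.

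## 1 Introduction

A search that acquires new candidates whenever it settles an old one must divide its attention among more and more alternatives. Starting afresh removes these competitors, but also discards the progress made. The `ISLAND` framework of Anonymous (2026) turns this tension into an allocation problem: how many non-communicating states should share $B$ experiments?

The theory in that work has two parts. For the $K$-bridge world, its Proposition 3.1 gives a minimum discovery time and an upper bound on the discovery probability. Its Propositions 3.3 and B.26 then show that splitting eventually wins, and that the optimal state count is linear in $B$, in a surrogate where a state may be permanently unable to succeed. States in the bridge world succeed eventually with probability one (its Proposition B.27), so this argument does not transfer. The crossover in the bridge world is supported there by simulation.

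We prove a crossover in the bridge world directly, by representing the search exactly as first-passage percolation on the hypothesis graph (related work is discussed in App. A). The mechanism differs from that of the surrogate. A seed contains one variable of the target, and the hypotheses that retain this variable multiply more slowly than the frontier as a whole. A long search therefore loses the benefit of its seed.

**Contributions.** We obtain three results.

1. **Fragmentation.** We find the exact order of the discovery probability of a short trajectory, improving the earlier bound by a factor of order $n^{K-2}$ (Theorem 3.1).
2. **Discovery times.** In homogeneous worlds, we determine the order of the cumulative hazard at all budgets (Theorem 3.2).
3. **Allocation.** We prove a polynomial advantage for splitting in every bounded world, and find the order of the optimal state count in homogeneous worlds (Theorem 3.3).

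## 2 Expanding-Frontier Discovery in the Bridge World

The model is that of Anonymous (2026).

**World and hypothesis graph.** Fix $K\ge3$. There are $n$ variables: $v_1,\dots,v_K$, their partners $v'_1,\dots,v'_K$, and $n-2K$ noise variables. The set $\mathcal H$ of hypotheses consists of all sets of between $2$ and $K$ variables. Two hypotheses are adjacent if they differ by one addition, deletion or replacement. The *seeds* $\{v_k,v'_k\}$ and the *target* $H^\star=\{v_1,\dots,v_K\}$ are true, meaning that their effects $\mu_h$ exceed a threshold $\tau$. All other hypotheses are false and have $\mu_h<\tau$.

**Observations and resolution.** Testing $h$ returns an independent $\mathcal N(\mu_h,\sigma^2)$ observation. A state has independent priors $\mathcal N(\mu_0(h),\sigma^2/\kappa_0(h))$, and $b(h)$ denotes its posterior probability that $\mu_h>\tau$. Fix $m\ge2$ and $0<\eta_-<\frac12<\eta_+<1$. A hypothesis with at least $m$ observations is *accepted* when $b(h)\ge\eta_+$ and *rejected* when $b(h)\le\eta_-$. Either outcome *resolves* it.

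**Frontier and acquisition.** A state holds a nonempty set of seeds. Initially these seeds and their neighbours are *exposed*. The first resolution of a hypothesis exposes its neighbours, and exposed hypotheses remain testable forever. Each test selects an exposed $h$ with probability proportional to $\exp\{\beta\,\mathrm{Ent}(b(h))\}$, where $\mathrm{Ent}\in[0,\log2]$ is the binary entropy and $\beta\ge0$ is fixed. The case $\beta=0$ is uniform selection.

**Budget and objective.** A state succeeds if it accepts $H^\star$ within its budget. All our results also hold under the *final-posterior* criterion, which requires acceptance to hold after the last test. The *cumulative hazard* $\Psi(t)$ is minus the logarithm of the probability that a state with budget $t$ fails.

A system divides $B$ tests as evenly as possible among $M\le B$ states, which run independently. The *pooled* system has $M=1$ and holds all seeds. Let $J(B,M)$ be the probability that some state succeeds, let $H(B,M)=-\log(1-J(B,M))$, and let $M^\star(B)$ be any maximiser of $J(B,\cdot)$.

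**Bounded and homogeneous worlds.** A world is *bounded* if effects and prior means lie in a fixed bounded interval, prior concentrations lie in a fixed compact subset of $(0,\infty)$, and $\mu_{H^\star}>\tau$ is fixed. Priors may otherwise vary arbitrarily between hypotheses and states, and may favour the target. Our bounds are uniform over such priors, so they survive averaging over random prior draws.

A bounded world is *homogeneous* if all false hypotheses have the same fixed effect, and all hypotheses in all states have the same fixed prior.

Throughout, $n$ is sufficiently large. Positive constants $c,C$ depend on the fixed parameters, but not on $n,t,B,M$ or the seed assignment. We write $f\asymp g$ for $cg\le f\le Cg$.

## 3 Theoretical Analysis

We treat a single trajectory in bounded worlds (Sec. 3.1) and in homogeneous worlds (Sec. 3.2), and then turn to allocation (Sec. 3.3). Proofs are in App. B. Set

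$$q=(K-1)m,\qquad \gamma=\Big(\frac{K-2}{K-1}\Big)^{1/m},\qquad t_0=n^{1-1/m},\qquad t_1=t_0\,n^{(K-2)/\gamma}.$$

Bernoulli's inequality gives

$$(K-2)/\gamma<K-2+1/m, \tag{1}$$

so $t_1\le n^{K-1-\delta}$ for some fixed $\delta>0$.

### 3.1 Graph constraints: sharp fragmentation

**Theorem 3.1 (Sharp fragmentation).** *In a bounded world, $\Psi(t)=0$ for $t<q$, and:*

*(i) $\Psi(t)\asymp(t/n)^q$ for $q\le t\le t_0$.*

*(ii) For every $t$,*
$$\Psi(t)\le C\Big[\frac{\log^m n}{n}+\min\Big\{\Big(\frac t{n^K}\Big)^m,\frac t{n^K}\Big\}\Big].$$

The vanishing for $t<q$ is Proposition 3.1(i) of Anonymous (2026). Part (ii) of that proposition bounds the success probability under uniform selection by

$$\binom tq(3n-5)^{-(K-2)(m-1)}\,[K(n-K+1)+1]^{-m}\;\asymp\; n^{K-2}(t/n)^q .$$

Theorem 3.1(i) removes the factor $n^{K-2}$ and shows that only a constant remains to be gained. The earlier bound exceeds one at a budget sublinear in $n$, whereas Theorem 3.1(ii) shows that success is unlikely for every $t=o(n^K)$.

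### 3.2 The discovery-time law

**Theorem 3.2 (Discovery law).** *In a homogeneous world, $\Psi(t)\asymp\psi(t)$ for all $t\ge q$, where*

$$\psi(t)=\begin{cases}(t/n)^q, & q\le t\le t_0,\\[2pt] n^{-(K-1)}(t/t_0)^\gamma, & t_0<t\le t_1,\\[2pt] n^{-1}\big(1+\log(t/t_1)\big)^m+(t/n^K)^m, & t_1<t\le n^K,\\[2pt] t/n^K, & t>n^K.\end{cases}$$

The scale $t_0$ is when one of the initial candidates first collects $m$ tests. Beyond it, a typical newly resolved $K$-set has $K-1$ variables whose replacement exposes new hypotheses. Only $K-2$ of these choices retain the seed's bridge variable, which produces the exponent $\gamma<1$. By time $t_1$ the target is exposed with constant probability, but it must still collect $m$ tests. The hazard per test, $\psi(t)/t$, is largest at $t_0$.

### 3.3 The budget-dependent crossover

**Theorem 3.3 (Crossover and optimal state count).**

*(i) In a bounded world, for every $B\ge t_0$ and every $M$,*
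$$H\big(B,\lceil B/t_0\rceil\big)\ge \frac{cB}{n^{K-1/m}},\qquad H(B,M)\le C\Big(\frac B{n^K}+\frac{M\log^mn}{n}\Big).$$
*Thus success probability $\frac12$ requires $\Omega(n^K)$ pooled tests, but only $O(n^{K-1/m})$ distributed tests. For each fixed large $n$, $M^\star(B)=\Theta(B)$ as $B\to\infty$.*

*(ii) In a homogeneous world, for every $B\ge q$,*
$$M^\star(B)\asymp\max\{1,\;B/n^{1-1/m}\}.$$
*For $B\ge t_0$, $H(B,M^\star(B))\asymp B/n^{K-1/m}$. No unequal division of the budget increases this hazard by more than a constant factor.*

Part (i) establishes for the Gaussian search the crossover and linear growth previously proved for surrogates. Part (ii) identifies the slope, and shows that in homogeneous worlds the speedup $n^{1/m}$ is the best that splitting can give. For $K=4$ and $m=2$, a pooled state needs order $n^4$ tests, while order $n^3$ states with $\sqrt n$ tests each suffice.

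**Corollary 3.4 (Success is not unimodal).** *In a homogeneous world, let $B=n^K$ and $n\to\infty$. Put $M_1=n/\log^mn$ and $M_2=n^{(K-1)q/(q-1)}$. Then $J(B,1)$ stays bounded away from $0$ and $1$, while*

$$J(B,M)\to\begin{cases}0,&1\ll M\ll M_1,\\ 1,&M_1\ll M\ll M_2,\\ 0,&M\gg M_2.\end{cases}$$

*Here $f\ll g$ means $f/g\to0$.*

## 4 Discussion

**How many states?** In a homogeneous bridge world, each state should run for about as long as it takes to resolve a bounded number of hypotheses. The order of this duration does not depend on the depth $K$. Corollary 3.4 also shows that increasing $M$ until performance falls can miss the optimum: moderate splitting can be much worse than pooling even when extensive splitting is much better.

**Limitations.** The results concern large $n$ and leave constants unspecified. They do not decide whether a particular fixed $M$ beats $M=1$, and so do not account for the small-$n$ simulations of Anonymous (2026). The sharp state count requires homogeneity and, as in the original model, assumes that starting a state is free. We do not treat $m=1$, Thompson sampling or LUCB-style selection.

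# Supplementary Information

## A Related Work

**Expanding-frontier discovery and restarts.** The closest work is Anonymous (2026). We take from it the model, the union bound over prerequisite chains, and the criterion of maximising $\Psi(t)/t$. That criterion is a fixed-budget version of the restart analysis of Luby et al. (1993); see also Scaman (2023). Restart theory evaluates schedules in terms of a runtime law. Our task is to derive that law.

**First-passage percolation.** Embedding weighted sampling in continuous time goes back to Athreya & Karlin (1968). Bhamidi & van der Hofstad (2012) treat the complete graph with weights whose distribution behaves like a power near zero, and our time scale is the analogue of theirs. Fill & Pemantle (1993) and Martinsson (2016; 2018) analyse hypercubes and Cartesian powers of growing dimension by path counts and branching processes.

**Proof techniques.** Lemma B.4 adapts Martinsson's idea of counting paths that no competitor overtakes. Lemma B.3(ii) is a tree-graph bound in the style of Aizenman & Newman (1984). The use of independent copies in Lemma B.6(ii) follows Bollobás & Thomason (1987).

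**Distinction.** Here the dimension is fixed and cost is measured in tests, not in passage time. We therefore need joint estimates, accurate to constant factors, for a rare early arrival at the target and the size of the whole frontier.

## B Formal Analysis and Proofs

Section B.1 constructs the continuous-time process. Sections B.2 and B.3 bound its growth from above and below, and Section B.4 proves the theorems.

We use two standard inequalities. *Harris' inequality* states that, for independent real random variables, two increasing events are non-negatively correlated, while an increasing and a decreasing event are non-positively correlated (Esary et al., 1967). The *Paley–Zygmund inequality* states that $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

### B.1 Clock Representation

**Discovery times.** Run one state forever. Let $T$ be the number of tests at which it first accepts the target. Let $\bar T\ge T$ be the least number of tests from which the acceptance criterion holds permanently. Write $F$ and $\bar F$ for their distribution functions.

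Under either evaluation criterion, the success probability lies in $[\bar F(t),F(t)]$. It therefore suffices to bound $F$ from above and $\bar F$ from below. We omit roundings that affect only constants.

**Clocks.** Draw the observation sequence of each hypothesis in advance. Let $w_{h,r}\in[1,\Lambda]$, with $\Lambda=2^\beta$, be the selection weight of $h$ after $r$ observations. Once $h$ is exposed, test it after successive waiting times $e_{h,r}/(\theta w_{h,r})$, $r\ge0$, where the $e_{h,r}$ are independent unit exponentials and $\theta>0$ is a time unit. By memorylessness, the resulting sequence of tests has exactly the law specified in Section 2.

Define
$$a_h=\mathbb E\big[w_{h,0}\cdots w_{h,m-1};\ h\text{ is resolved at its $m$th test}\big].$$
Gaussian observations have full support and the parameters lie in a compact set, so $a_h\asymp1$. In a homogeneous world take $\theta=(an)^{-1/m}$, where $a$ is the common value of $a_h$ for false $h$. Otherwise take $\theta=n^{-1/m}$. In both cases $\theta^m\asymp1/n$ and $\theta n\asymp t_0$.

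**Delays and geodesics.** Call the seeds held by the state *sources*; they are resolved at time zero. For any other $h$, the *delay* $W_h$ is the time from its exposure to its first resolution. Delays are independent. Let $A$ be the time from the target's exposure to its first acceptance. Call the target *stable* if its observations satisfy the acceptance criterion at every count $r\ge m$.

The *duration* of a path is the sum of the delays of its interior vertices. The exposure time $D(h)$ is the least duration of a path from a source to $h$. A minimising path can be chosen to be induced and to have no source in its interior. We call such a path a *geodesic*, and write $D^\star=D(H^\star)$.

**Lemma B.1 (Delays).** *In a bounded world:*

*(i) The density of $W_h$ at $x$ is within a factor $e^{\pm C\theta x}$ of $a_h\theta^mx^{m-1}/(m-1)!$.*

*(ii) Both $\Pr(W_h\le x)$ and $\Pr(A\le x)$ are at most $(\Lambda\theta x)^m$. For $x\le1/\theta$, $\Pr(W_h\le x)\ge cx^m/n$.*

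*(iii) With probability at least $c\min\{\theta x,1\}^m$, the target is stable and receives $m$ tests within time $x$ of its exposure.*

*Proof.* Condition on the observations of $h$, and suppose they first resolve it at count $r$. Then $W_h$ is a sum of $r$ independent exponentials. Its density is $\prod_{j<r}(\theta w_{h,j})\cdot x^{r-1}/(r-1)!$ times a factor in $[e^{-\Lambda\theta x},1]$. After averaging, the case $r=m$ gives the main term in (i). The cases $r>m$ contribute at most $(\Lambda\theta)^mx^{m-1}(e^{\Lambda\theta x}-1)/(m-1)!$. This proves (i), and hence the lower bound in (ii). The upper bounds in (ii) hold because each of the first $m$ waiting times must be at most $x$.

For (iii), the acceptance criterion at count $r$ reads
$$\kappa_0(\mu_0-\tau)+\sum_{j\le r}(Y_j-\tau)\ge z\sigma\sqrt{\kappa_0+r},$$
where the $Y_j$ are the observations and $z$ is the standard normal $\eta_+$-quantile. For the target it fails with probability at most $Ce^{-cr}$. So for some constant $r_0$, it holds at all $r\ge r_0$ with probability at least $\frac12$. At each count $m\le r<r_0$ it holds with probability at least $c$. All these events are increasing in the observations, so Harris' inequality gives stability with probability at least $c$. Given the observations, every waiting time has rate at least $\theta$, which yields (iii). □

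**Converting time into tests.** From now on, $D$ refers to the *blocked* process in which the target never exposes its neighbours. Blocking leaves $D^\star$ unchanged and can only postpone other tests. It has no effect before the target is first resolved.

In the blocked process, let $V(s)$ count the non-target hypotheses exposed by time $s$, let $N(s)$ count their tests, and put
$$U(s)=\theta\int_0^sV(x)\,dx.$$
The processes $D,V,N$ are jointly independent of the target's observations and clock.

The integrated rate of $N$ lies between $U$ and $\Lambda U$, and its increments between consecutive tests are independent unit exponentials. Chernoff's bound gives an event $\Omega_t$, determined by the blocked process, with $\Pr(\Omega_t^c)\le Ce^{-ct}$, on which for all $s$
$$U(s)\ge2t\Rightarrow N(s)>t,\qquad U(s)\le t/(4\Lambda)\Rightarrow N(s)\le t/2.$$
For $t\ge t_0\ge\sqrt n$, the probability of $\Omega_t^c$ is *negligible*, meaning smaller than every fixed negative power of $n$. For such $t$, on $\Omega_t$,

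$$T\le t\ \Longrightarrow\ U(D^\star+A)<2t, \tag{2}$$

$$\text{the target is stable, has $m$ tests by time $x$, and }U(x)\le t/(4\Lambda)\ \Longrightarrow\ \bar T\le t. \tag{3}$$

### B.2 Path Counts and Moments

For $2\le k\le K$, a *$k$-Johnson graph* has as vertices the $k$-subsets of a set of at most $n$ variables, with adjacency given by one replacement. Statements about the hypothesis graph use $k=K$. Put
$$\lambda_k=(k-1)^{1/m},\qquad\lambda=\lambda_K,\qquad\lambda'=\lambda_{K-1}=\gamma\lambda.$$

**Lemma B.2 (Induced paths).** *(i) In the hypothesis graph or a $k$-Johnson graph, at most $2((k-1)n+2K)^r$ induced paths with $r$ steps start at a given vertex.*

*(ii) The number of induced paths with $r$ steps from a seed to $H^\star$ is zero for $r<K-1$, and otherwise at most*
$$Cn^{-(K-1)}\Big[((K-2)n+2K)^r+r\,((K-1)n+2K)^{r-1}\Big].$$

*Proof.* Call additions and replacements *insertions*. In an induced path, a variable inserted at one step is not removed at the next. Otherwise the vertices before and after these two steps would be equal or adjacent.

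Hence, in the hypothesis graph, an insertion can be followed by at most $(K-1)n$ insertions. At size $K$ these are replacements. At size $j<K$ there are at most $(j-1)n$ replacements and $n$ additions. At the first step, or after a deletion, there are at most $Kn\le2(K-1)n$ insertions. There are always at most $K$ deletions. Charging each later factor $2$ to the preceding deletion proves (i). The Johnson case is the same, with replacements only.

For (ii), let the seed be $\{v,v'\}$ with $v\in H^\star$. At least $K-1$ variables must be inserted. By symmetry of the graph, each of the $\binom{n-2}{K-1}$ sets of size $K$ containing $v$ but not $v'$ ends the same number of paths. It thus suffices to count paths whose last vertex contains $v$.

If $v$ is never removed, the insertion bounds above become $(K-2)n$ and $(K-1)n\le2(K-2)n$. This gives the first term. Otherwise one of the $r$ steps inserts $v$, and there are at most $K+1$ options for that step. This gives the second term. □

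**Path durations.** Suppose now that the world is homogeneous. Johnson graphs are given one source and independent delays distributed as those of false hypotheses, and in them $V(s)$ counts all exposed vertices.

Consider a path with $\ell$ interior vertices, none a source or the blocked target. Let $S_i$ be the sum of its first $i$ delays, with $S_0=0$, and put
$$p_\ell(s)=\frac{s^{m\ell}}{n^\ell\,(m\ell)!}.$$
Let $Q_{\ell,s}$ be the joint law of the order statistics of ranks $m,2m,\dots,\ell m$ among $m\ell$ independent uniform points in $[0,s]$. For $0<s\le\log^2n$, uniformly in $\ell$ and in the measurable set $E$,

$$\Pr\big((S_1,\dots,S_\ell)\in E,\ S_\ell\le s\big)\asymp p_\ell(s)\,Q_{\ell,s}(E). \tag{4}$$

Indeed, in terms of the increments $x_i$, the right side has density $\prod_i x_i^{m-1}/(n(m-1)!)$ on $\{\sum x_i\le s\}$. By Lemma B.1(i), the density of the left side differs from this by a factor $e^{\pm C\theta s}$, and by a bounded factor for each of the at most $K$ true hypotheses in the interior.

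Let $G_h(s)$ be the sum of $p_\ell(s)$ over all such induced paths from a source to $h$. By (4), $\Pr(D(h)\le s)\le CG_h(s)$ for every non-source $h$.

**Lemma B.3 (Moments).** *In the hypothesis graph of a homogeneous world or in a $k$-Johnson graph, let $0<s,s'\le\frac12\log^2n$.*

*(i) The sum of $p_\ell(s)$ over all induced paths from a given vertex is at most $Cne^{\lambda_ks}$. In particular, $\mathbb EV(s)\le Cne^{\lambda_ks}$.*

*(ii) For every non-source $h$, $\ \mathbb E[V(s');D(h)\le s]\le Cne^{\lambda_ks'}G_h(s+1)$.*

*(iii) $\mathbb EV(s)^2\le Cn^2e^{2\lambda_ks}$.*

*Proof.* For (i), put $y=(k-1+2K/n)^{1/m}s=\lambda_ks+o(1)$. By Lemma B.2(i), the sum is at most $Cn\sum_\ell y^{m\ell}/(m\ell)!\le Cne^y$. This calculation is valid for all $s\le\log^2n$.

For (ii), suppose that $\pi$ is a geodesic to $h$. Its $i$th interior vertex is then resolved at time $S_i$. Given a non-source $g$ with $D(g)\le s'$, follow a geodesic to $g$. Take the last vertex before $g$ that is a source or an interior vertex of $\pi$. The remaining segment is induced, its interior avoids that of $\pi$, and its duration is at most $s'-S_i$, where $i=0$ for a source.

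Given the delays of $\pi$, part (i) and (4) bound the expected number of such segments by $Cne^{\lambda_ks'}\sum_{i=0}^\ell e^{-\lambda_kS_i}$. Under $Q_{\ell,s}$ the last sum has mean at most $1+m\ell/s$, as we see by summing over all $m\ell$ uniform points and using $\lambda_k\ge1$. Bernoulli's inequality gives $p_\ell(s)(1+m\ell/s)\le p_\ell(s+1)$. Applying (4) and summing over $\pi$ proves (ii).

For (iii), sum (ii) over $h$ with $s'=s$ and use (i). □

### B.3 Frontier Growth and Exposure of the Target

**Lemma B.4 (Growth with obstacles).** *Let $g$ be a $k$-set with a marked element $x$, and let $\mathcal Y$ be a disjoint set of at least $n-\log^3n$ variables. Consider the $k$-Johnson graph on $g\cup\mathcal Y$ with source $g$. Delete all other vertices containing $g\setminus\{x\}$, and delete a fixed family $\mathcal Z$ of at most $n^k/\log^2n$ subsets of $\mathcal Y$. There is a constant $c_1>0$ such that, whenever $1\le e^{\lambda_ks}\le n^{k-1}$,*
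$$\Pr\big(V(s)\ge c_1ne^{\lambda_ks}\big)\ge c.$$

*Proof.* We have $V(0)\ge|\mathcal Y|$, and $V$ is non-decreasing. We may therefore assume that $s$ exceeds a large constant and that $e^{\lambda_ks}\le\varepsilon n^{k-1}$ for a small constant $\varepsilon$. Deletions only decrease $V$. So by Lemma B.3(iii) and the Paley–Zygmund inequality, it suffices to prove $\mathbb EV(s)\ge cne^{\lambda_ks}$.

*Step 1: a family of paths.* Fix $\ell$ with $\lambda_ks/2\le m\ell\le2\lambda_ks$, so that $\ell=O(\log n)$. Consider paths $g=h_0,\dots,h_{\ell+1}$ in which each step inserts an unused element of $\mathcal Y$ and removes any element except the one inserted last. At the first step, $x$ counts as inserted last. There are $(1-o(1))((k-1)n)^{\ell+1}$ such paths.

These paths are induced: for $j\ge i+2$, the two newest elements of $h_j$ are absent from $h_i$. After the first step they never contain $g\setminus\{x\}$.

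Choose one of them uniformly, and put $L=\lceil\sqrt{\log n}\rceil$. Conditional on lying in $\mathcal Y$, each $h_i$ is a uniform $k$-subset of $\mathcal Y$. Hence the path meets $\mathcal Z$ with probability $O(\ell/\log^2n)=o(1)$. A given element survives $L$ further steps with probability at most $(1-1/(k-1))^{L-1}=o(1/\ell)$.

Call a path *good* if it avoids $\mathcal Z$ and satisfies $h_i\cap h_j=\varnothing$ whenever $j-i\ge L$. We have shown that at least $\frac12((k-1)n)^{\ell+1}$ paths are good.

*Step 2: regular delays.* With $Q_{\ell,s}$-probability at least $\frac12$, both of the following hold:

$$S_{i'}-S_i\le\frac{\log n}{2\lambda_k}\ \text{ whenever }0<i'-i<L,\qquad\sum_{0\le i<i'\le\ell}e^{\lambda_k(S_{i'}-S_i)}\le Ce^{\lambda_ks}. \tag{5}$$

To see this, divide $[0,s]$ into $O(1)$ cells of length $\log n/(4\lambda_k)$ and a remainder. If the first condition fails, some cell contains at most $mL$ of the uniform points. Each cell count is binomial with mean at least $(\log n)/8$, so this has probability $o(1)$.

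The sum in the second condition is at most
$$e^{\lambda_ks}\Big(\sum_{i\ge0}e^{-\lambda_kS_i}\Big)\Big(\sum_{i\ge1}e^{-\lambda_k(s-S_i)}\Big).$$
Each bracket has mean at most $1+m\ell/(\lambda_ks)\le3$. By Markov's inequality, both are at most $24$ with probability at least $\frac34$.

*Step 3: no shortcut.* Fix a good path, and condition on interior delays that satisfy $S_\ell\le s$ and (5). In this step, exposure times refer to the graph without deletions.

Suppose that the path is not a geodesic. Among its vertices $h_j$ with $D(h_j)<S_{j-1}$, choose one with least $D(h_j)$. Let $h_i$ be the last earlier vertex, on a geodesic to $h_j$, that belongs to the path. By the choice of $j$, we have $i\le\ell$ and $h_i$ is resolved at time $S_i$. So some path from $h_i$ to $h_j$, with interior off the good path, has duration less than $S_{j-1}-S_i$. In particular, $j\ge i+2$.

Such a shortcut uses only unconditioned delays. Let $d=|h_j\setminus h_i|$. At least $cn^d$ vertices lie at distance $d$ from $h_i$, and they are all equivalent under symmetries fixing $h_i$. Lemma B.3(i) therefore bounds the probability of the shortcut by
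$$Cn^{1-d}e^{\lambda_k(S_{j-1}-S_i)}.$$
We always have $d\ge2$, and $d=k$ when $j-i\ge L$. By (5), the sum over all $i,j$ is at most $C\ell^2n^{-1/2}+C\varepsilon$. This is at most $\frac12$ for small $\varepsilon$.

*Step 4: counting endpoints.* By (4) and Steps 2 and 3, each good path is a geodesic of duration at most $s$ with probability at least $cp_\ell(s)$. Distinct induced paths with the same endpoints have different sets of interior vertices, and so almost surely have different durations. Hence these geodesics have distinct endpoints. They avoid all deleted vertices, so
$$\mathbb EV(s)\ge cn\sum_{\lambda_ks/2\le m\ell\le2\lambda_ks}\frac{(\lambda_ks)^{m\ell}}{(m\ell)!}\ge cne^{\lambda_ks}.$$
The last inequality holds for large $s$, because a Poisson variable of mean $y$ is a multiple of $m$ in $[y/2,2y]$ with probability tending to $1/m$. □

Define $s_\star$ by $e^{\lambda's_\star}=n^{K-2}$. Then $t_1=t_0e^{\lambda s_\star}$.

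**Lemma B.5 (Exposure of the target).** *In a homogeneous world:*

*(i) $G_{H^\star}(s)\le Ce^{\lambda'(s-s_\star)}$ for $0<s\le s_\star+K+1$. Consequently $\Pr(D^\star\le s)\le C\min\{1,e^{\lambda'(s-s_\star)}\}$ for all $s$.*

*(ii) $\Pr(D^\star\le s+K)\ge ce^{\lambda'(s-s_\star)}$ for $0\le s\le s_\star$.*

*Proof.* Summing Lemma B.2(ii) as in the proof of Lemma B.3(i) gives
$$G_{H^\star}(s)\le Cn^{-(K-1)}\big[ne^{\lambda's}+(1+s)e^{\lambda s}\big].$$
By (1), $e^{(\lambda-\lambda')s}\le Cn^{1/m}\le C\sqrt n$ in the stated range. The first term therefore dominates, proving (i).

For (ii), fix a source $\{v,v'\}$ with $v\in H^\star$. Keep only this source and the hypotheses containing $v$ but not $v'$. This can only delay the exposure of the target. The target's own delay does not affect its exposure time, so we may unblock it and give it the delay law of a false hypothesis. The restricted model is now invariant under permutations of the other $n-2$ variables.

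Greedily seek a chain $\{v,x_1\},\{v,x_1,x_2\},\dots,\{v,x_1,\dots,x_{K-1}\}$ whose delays are all at most one. Each step examines at least $n/2$ new delays, so by Lemma B.1(ii) the chain is completed with probability at least $c$. All $K$-sets examined contain $\{v,x_1,\dots,x_{K-2}\}$.

After dropping $v$, the $K$-sets of the restricted model form a $(K-1)$-Johnson graph. Apply Lemma B.4 to it with source $\{x_1,\dots,x_{K-1}\}$, marked element $x_{K-1}$ and $\mathcal Z=\varnothing$. The expected number of $K$-sets exposed by time $s+K$ is then at least $cne^{\lambda's}$. By symmetry, dividing by $\binom{n-2}{K-1}$ gives (ii). □

**Lemma B.6 (The frontier rarely lags).** *(i) In a homogeneous world, if $s\ge0$, $ne^{\lambda s}\le n^K/\log^4n$ and $1\le u\le\log n$, then*
$$\Pr\big(V(s+u+K)<c_1ne^{\lambda s}\big)\le2e^{-cu^2}.$$

*(ii) In a bounded world, $\zeta=\inf\{s:V(s)\ge c_1n^K\}$ satisfies $\mathbb E\min\{\theta\zeta,1\}^m\le C\log^mn/n$.*

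*Proof.* For (i), fix a source $\{v,v'\}$. The number of noise variables $x$ with $W_{\{v,x\}}\le u$ is binomial with mean at least $cu^m\ge cu^2$. Retain these variables, up to a maximum of $\lfloor\log^2n\rfloor$, and let $R$ be the number retained.

For each retained $x$ in turn, greedily seek a chain $\{x,x_2\},\{x,x_2,x_3\},\dots,\{x,x_2,\dots,x_K\}$ with delays at most one. Choose the $x_j$ among noise variables that are neither retained nor previously chosen. Each step examines at least $n/2$ new delays, so each attempt succeeds with conditional probability at least $c$. The successful attempts end at disjoint $K$-sets $g_1,g_2,\dots$, all resolved by time $u+K$. Mark the last element added to each. Let $\mathcal Y$ be the set of noise variables neither retained nor chosen, so that $|\mathcal Y|\ge n-\log^3n$.

Now run the process of Lemma B.4 from $g_1,g_2,\dots$ in turn, each for time $s$. Stop as soon as one run exposes $c_1ne^{\lambda s}$ vertices. In each run, let $\mathcal Z$ consist of the subsets of $\mathcal Y$ exposed in earlier runs. Since those runs failed, and we may assume $c_1\le1$, we have $|\mathcal Z|\le n^K/\log^2n$.

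The delays available to the run from $g_i$ have not been examined before. An earlier run examines only vertices that it exposes, and those contained in $g_i\cup\mathcal Y$ belong to $\mathcal Z$. A $K$-set examined for another chain contains a retained variable outside $g_i\cup\mathcal Y$. The $K$-sets examined for the chain of $g_i$, other than $g_i$ itself, are deleted in Lemma B.4.

Each run therefore succeeds with conditional probability at least $c$. The probability that none succeeds is at most $\mathbb E(1-c)^R\le e^{-cu^2}+e^{-c\log^2n}$, which proves (i).

For (ii), fix a homogeneous reference world on the same graph. Carry out the construction above with $u=1$, one run and $e^{\lambda s}=n^{K-1}$. This is allowed because the first run has $\mathcal Z=\varnothing$. With probability at least $c$, it exposes $c_1n^K$ hypotheses by time $C_1\log n$, using only false hypotheses after the source.

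For $L\ge1$, take $r=\lfloor c'L^m\rfloor$ independent copies $W^{(1)},\dots,W^{(r)}$ of the reference delays, and put $\widetilde W_h=L\min_jW_h^{(j)}$. If $c'$ is small, Lemma B.1(ii) gives
$$\Pr(\widetilde W_h\le x)\le Cr(x/L)^m/n\le\Pr(W_h\le x)\qquad(x\le1/\theta).$$
Under the quantile coupling, $W_h\le\widetilde W_h$ whenever $\widetilde W_h\le1/\theta$. If $LC_1\log n\le1/\theta$ and the construction succeeds in any copy, it follows that $\zeta\le LC_1\log n$. Hence $\Pr(\zeta>LC_1\log n)\le Ce^{-cL^m}$ in this range. Integrating the tail proves (ii). □

### B.4 Proofs for Section 3

Relabel so that the state holds $\{v_1,v_1'\}$. The *canonical path* is $h_j=\{v_1,\dots,v_{j+1}\}$ for $1\le j\le K-1$, and it ends at $H^\star$.

**Proof of Theorem 3.1(i).** Suppose $T\le t$. A geodesic to the target has some number $r\ge K-1$ of steps. The first $m$ tests of its $r$ non-source vertices occur in path order, and all lie among the first $t$ tests.

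At least $3n-5\ge n$ hypotheses are exposed at all times. So each prescribed selection has conditional probability at most $\Lambda/n$. By Lemma B.2(ii), there are at most $C(Cn)^rn^{-(K-1)}$ possible paths. Since $n(t/n)^m=(t/t_0)^m$, for $t\le t_0$ we obtain
$$F(t)\le\frac C{n^{K-1}}\sum_{r\ge K-1}(Cn)^r\binom t{mr}\Big(\frac\Lambda n\Big)^{mr}\le\frac C{n^{K-1}}\sum_{r\ge K-1}\frac{C^r(t/t_0)^{mr}}{(mr)!}\le C\Big(\frac tn\Big)^q.$$
The first sum vanishes when $t<q$.

For the lower bound, let $q\le t\le t_0$ and $y=\varepsilon t/(\theta n)$, where $\varepsilon$ is a small constant. Let $E$ be the event that:

- every $h_j$ receives $m$ tests within time $y/(K-1)$ of its exposure;
- $h_1,\dots,h_{K-2}$ are resolved at their $m$th tests; and
- the target is stable.

By Lemma B.1 and the lower bound $\theta$ on all rates, $\Pr(E)\ge c(\varepsilon t/n)^q$. On $E$, the target is permanently accepted by time $y$.

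Let $\mathcal N$ consist of the sources, their neighbours and the neighbours of $h_1,\dots,h_{K-2}$, with the canonical path removed. Then $|\mathcal N|\le Cn$. Given $E$, the probability that some member of $\mathcal N$ has $m$ tests in the first $y$ units of its own clock is at most $Cn(\Lambda\theta y)^m\le C\varepsilon^m$.

Count all tests in these initial clock intervals, together with the tests of each $h_j$ in the $y$ units following its $m$th test. Given $E$, this count has mean at most $C\varepsilon t$. It exceeds $t-q$ with probability at most $C\varepsilon t/(t-q+1)\le C\varepsilon q$.

For small $\varepsilon$, neither exception occurs with conditional probability at least $\frac12$. In that case only $\mathcal N$ and the canonical path are exposed before the target is accepted, and $\bar T\le t$. Thus $\bar F(t)\ge c(t/n)^q$. Both probabilities are $o(1)$, so the same estimates hold for $\Psi$. □

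**Proof of Theorem 3.1(ii).** By part (i) we may assume $t\ge t_0$. On $\Omega_t$, (2) shows that $T\le t$ implies
$$\theta A<\theta\zeta+2t/(c_1n^K).$$
Since $A$ is independent of $\zeta$, Lemmas B.1(ii) and B.6(ii) give
$$F(t)\le C\big[\log^mn/n+(t/n^K)^m\big]. \tag{6}$$

Lemma B.6(ii) also gives $\Pr(\Omega_t,\ \theta\zeta\le1)\ge\frac12$. The first waiting time of the target shows that $\Pr(\theta A\ge y)\ge e^{-\Lambda y}$. Hence
$$1-F(t)\ge\tfrac12\exp\big\{-\Lambda\big(1+2t/(c_1n^K)\big)\big\}. \tag{7}$$
For $t\le n^K$, (7) implies $\Psi(t)\le CF(t)$, and we apply (6). For $t>n^K$, (7) gives $\Psi(t)\le Ct/n^K$ directly. □

**Proof of Theorem 3.2.** Theorem 3.1(i) covers $t\le t_0$. For $t\le n^K$, (7) shows that hazards and success probabilities have the same order.

Put $t_2=n^{K-1/m}/\log^5n$. By (1), $t_2>t_1$ and $\log(t/t_1)\asymp\log n$ for $t_2\le t\le n^K$. Thus Theorem 3.1(ii) gives the upper bound for all $t\ge t_2$. Four estimates remain.

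Define
$$s_t=\frac1\lambda\log\frac t{t_0},\qquad\chi(y)=\begin{cases}e^{\lambda'y},&y\le0,\\(1+y)^m,&y>0.\end{cases}$$
Then $\chi(y)\le\chi(y+u)\le Ce^{\lambda'u}\chi(y)$ for $u\ge0$. For $t_0\le t\le t_2$ we have $\psi(t)\asymp\chi(s_t-s_\star)/n\ge n^{-(K-1)}$, so negligible errors can be absorbed.

*Upper bound for $t_0\le t\le t_2$.* By independence and Lemmas B.1(ii) and B.5(i),
$$\Pr(D^\star+A\le x)\le\frac Cn\int_0^\infty y^{m-1}\Pr(D^\star\le x-y)\,dy\le\frac Cn\chi(x-s_\star). \tag{8}$$

Choose $s=s_t+C$ so that $\theta c_1ne^{\lambda s}\ge2t$. Since $t\le t_2$, Lemma B.6(i) applies to this $s$. Let $\xi$ be the first time at which $V\ge c_1ne^{\lambda s}$. Put $x=s+K+1$ and $j_0=\lfloor\log n\rfloor-1$. Then $\Pr(\xi>x+j)\le2e^{-cj^2}$ for $0\le j\le j_0$.

On $\Omega_t$, (2) shows that $T\le t$ implies $D^\star+A\le\xi+1$. Splitting according to the value of $\xi$ gives
$$F(t)\le\Pr(D^\star+A\le x+1)+\sum_{j=0}^{j_0-1}\Pr(\xi>x+j,\ D^\star+A\le x+j+2)+\Pr(\xi>x+j_0)+\Pr(\Omega_t^c).$$
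The last two terms are negligible.

Both $\xi$ and $D^\star+A$ are non-decreasing functions of the independent variables $(W_h)_{h\ne H^\star}$ and $A$. Harris' inequality therefore bounds each summand by the product of its two probabilities. With (8), this yields
$$F(t)\le\frac Cn\chi(s_t-s_\star)\Big(1+\sum_{j\ge0}e^{\lambda'j-cj^2}\Big)\le C\psi(t).$$

*Lower bound for $t_0\le t\le t_2$.* Let $x=s_t-R$, where $R$ is a large constant. If $x<K+1$, then $t\le Ct_0$, and the claim follows from $\bar F(t)\ge\bar F(t_0)$. Otherwise put
$$s=\min\{x-K-1,\,s_\star\},\qquad u=x-K-s\ge1.$$
Lemma B.5(ii) gives $\Pr(D^\star\le s+K)\ge ce^{\lambda'(s-s_\star)}$. Integrating Lemma B.3(ii) and using Lemma B.5(i) gives
$$\mathbb E[U(x);D^\star\le s+K]\le C\theta ne^{\lambda x}G_{H^\star}(s+K+1)\le Cte^{-\lambda R}e^{\lambda'(s-s_\star)}.$$
The constants in these two bounds do not depend on $R$. For large $R$, Markov's inequality therefore gives
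$$\Pr\big(D^\star\le s+K,\ U(x)\le t/(4\Lambda),\ \Omega_t\big)\ge ce^{\lambda'(s-s_\star)}.$$

Independently of this event, the target is stable and receives $m$ tests within time $u$ of its exposure with probability at least $cu^m/n$. By (3),
$$\bar F(t)\ge\frac cn\,e^{\lambda'(s-s_\star)}u^m=\frac cn\,\chi(x-K-1-s_\star)\ge c\psi(t).$$

*Lower bound for $t_2\le t\le n^K$.* Monotonicity gives $\bar F(t)\ge\bar F(t_2)\ge c\log^mn/n$. Put $x=t/(4\Lambda\theta|\mathcal H|)$. Then $U(x)\le t/(4\Lambda)$ always, and $\theta x\asymp t/n^K$.

If $x<2(s_\star+K)$, then $(t/n^K)^m\le C\log^mn/n$ and we are done. Otherwise Lemma B.5(ii) gives $\Pr(D^\star\le x/2,\ \Omega_t)\ge c$. Lemma B.1(iii) and (3) then give $\bar F(t)\ge c(t/n^K)^m$.

*Lower bound for $t>n^K$.* Keep the same definition of $x$. Even without blocking, the number of tests by time $x$ is dominated by a Poisson variable of mean $t/4$.

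The effects along the canonical path are fixed and differ from $\tau$. By the Gaussian tail bound used in Lemma B.1, the number of observations needed to resolve each of $h_1,\dots,h_{K-2}$ has an exponential tail. So does the number needed to accept the target permanently. All rates are at least $\theta$, so the sum of the corresponding times exceeds $x$ with probability at most $Ce^{-c\theta x}$.

Hence $1-\bar F(t)\le Ce^{-ct/n^K}$. Together with $\bar F(t)\ge\bar F(n^K)\ge c$, this gives $-\log(1-\bar F(t))\ge ct/n^K$. □

**Proof of Theorem 3.3.** Given their priors, the states are independent, so their hazards add.

For (i), take $M=\lceil B/t_0\rceil$. Every local budget is at least $\lfloor t_0/2\rfloor$. By the lower bound in the proof of Theorem 3.1(i) and the monotonicity of $\bar F$, each state has hazard at least $cn^{-(K-1)}$. This gives the first inequality. Summing Theorem 3.1(ii) over the states gives the second.

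Applying the second inequality to $M^\star(B)$ and comparing with the first shows that, for large $n$,
$$\frac{cB}{n^{K-1-1/m}\log^mn}\le M^\star(B)\le B.$$

For (ii), set $\psi(t)=0$ for $t<q$, and put $\rho=\psi(t_0)/t_0=n^{-(K-1/m)}$. For $t\ge t_1$,
$$\frac{\psi(t)}t\le\frac C{nt_1}+\frac1{n^K}=\rho\big[C(t_1/t_0)^{\gamma-1}+n^{-1/m}\big].$$
Combining this with the first two cases of $\psi$ gives, for some fixed $\delta'>0$ and all $t$,
$$\frac{\psi(t)}t\le C\rho\Big[\min\big\{(t/t_0)^{q-1},(t/t_0)^{\gamma-1}\big\}+n^{-\delta'}\Big]. \tag{9}$$
By Theorem 3.2, every division of the budget therefore has total hazard at most $C\rho B$. For $B\ge t_0$, part (i) attains $c\rho B$.

In an equal split, all local budgets are within a factor two of $B/M$. Since $q>1>\gamma$, inequality (9) permits total hazard $c\rho B$ only if $B/M\asymp t_0$. This proves the claim for $B\ge t_0$.

For $q\le B\le t_0$, Theorem 3.1(i) gives $H(B,1)\ge c(B/n)^q$ and $H(B,M)\le CM^{1-q}(B/n)^q$. Hence $M^\star(B)\le C$. □

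**Proof of Corollary 3.4.** Apply Theorem 3.2 with $t=n^K/M$. If $M\le n$, then (1) gives $\log(t/t_1)\asymp\log n$, so
$$H(B,M)\asymp M^{1-m}+M/M_1.$$
If $n\le M\le n^K/t_0$, then $t\in[t_0,n^{K-1}]$. On this interval $\psi(t)/t$ is decreasing up to a constant factor, so $H(B,M)\ge c\,H(B,n)\ge c\log^mn$.

If $M\ge n^K/t_0$, then
$$H(B,M)\le CM(n^{K-1}/M)^q=C(M_2/M)^{q-1},$$
with a matching lower bound when $M\le n^K/q$. Since $n^K/t_0\ll M_2\ll n^K$, these three estimates give all the stated limits. □
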